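# One Input–Output Pair Suffices to Learn a Nonlinear Elliptic Solution Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many input–output pairs are needed to learn the solution operator $(z,f)\mapsto u$ of an unknown nonlinear equation $-\operatorname{div}a(x,z(x),\nabla u)=f$ in dimension $d\ge2$. The law $a$ is uniformly elliptic, Lipschitz in its last two arguments, and only measurable in $x$. Published polylogarithmic bounds for elliptic equations require linearity, while general Lipschitz operators require exponentially many samples. We prove that if the equation has an energy, then one random pair determines the entire solution operator almost surely. If the medium has any fractional regularity, one pair gives uniform error $\epsilon$ with polynomial resolution, noise tolerance and running time. For equations without an energy, $O(\log(1/\epsilon))$ pairs suffice. Randomization is essential: the deterministic query complexity of learning $f\mapsto u$ is $\epsilon^{-d}$ up to logarithmic factors, even with adaptive queries and exact observations.

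## 1 Introduction

In *operator learning*, a learner submits inputs to an unknown physical system, observes the resulting states, and must predict the state for every other input. Each pair costs an experiment or a simulation, so the number of pairs is the basic measure of complexity. Consider, for example, a composite whose current is a nonlinear function of the electric field, with a law that varies from point to point. The inputs are a source $f$ and a control field $z$, such as a temperature profile. The output is the potential $u$.

Existing guarantees are mainly of two kinds. The first treats the operator as a *generic* map between function spaces. For Lipschitz or finitely differentiable maps, the sample size is exponential in a power of $1/\epsilon$ (Kovachki et al., 2024), and algebraic rates rely on further assumptions such as holomorphy. The second uses the *structure of the equation*. For linear self-adjoint elliptic equations, polylogarithmically many pairs suffice (Schäfer and Owhadi, 2024; Boullé et al., 2023).

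The structural results do not extend to nonlinear equations, where Schäfer and Owhadi (2024) note that convergence is poorly understood. One obstacle is that these results recover a Green's function by superposition. Another looks more fundamental: at each point $x$, a collection of $N$ solutions involves the unknown function $a(x,\cdot)$ at only $N$ arguments. This suggests that $N$ must grow like the size of an $\epsilon$-net. We show that this intuition is correct for deterministic learners and false for randomized ones.

Our **main contributions** are the following.

- In Section 3.3 we prove that one random query recovers the solution operator of any variational equation in our class exactly, almost surely (Theorem 1). For $d\ge3$ the query load lies in the unit ball of $L^2$.
- For media with fractional regularity, one query gives error $\epsilon$ in polynomial time, from noisy observations on a polynomial-size grid (Theorem 2). The error is in the energy norm and is uniform over inputs.
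- In Section 4 we remove the variational assumption, at a cost of $O(\log(1/\epsilon))$ queries (Theorem 3).
- We show that deterministic learners need $\Omega(\epsilon^{-d})$ queries and that $O(\epsilon^{-d}\log^2(1/\epsilon))$ suffice (Theorem 4).

## 2 Related Work

**Linear operators.** Boullé and Townsend (2023) gave a polynomial sample bound for elliptic Green's functions. Schäfer and Owhadi (2024) obtained $O(\log^{d+1}(1/\epsilon))$ with deterministic queries and a fast algorithm. Boullé et al. (2023) obtained a polylogarithmic bound with Gaussian queries. Related work treats forward-only access (Boullé et al., 2024; Gallmeier and Otto, 2026), pseudo-differential operators (Chen and Sanz-Alonso, 2026), and active data collection (Subedi and Tewari, 2025). Our variational class contains the symmetric equations $-\operatorname{div}(A(x)\nabla u)=f$.

**Nonlinear operators.** Algebraic rates are known for holomorphic and analytic operators (Adcock et al., 2024; Alberti et al., 2026). We assume no such smoothness. Jiao et al. (2021) and Flaschel et al. (2021) use locality to learn from a single solution or experiment, with empirical success. We know of no published constant or polylogarithmic sample bound for equations with an unknown, spatially varying nonlinearity.

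**Inverse problems.** Recovery of linear coefficients from interior data is studied by Bal and Uhlmann (2013) and Bonito et al. (2017) under regularity assumptions. Two ideas that we use come from inverse problems. Concentrated inputs reveal a coefficient near a point (Kohn and Vogelius, 1984; Brown, 2001), and many experiments can be packed into one source (Helin et al., 2012). We also use the hole-filling argument of Widman (1971), the iteration of Zarantonello (1960), and laminates and oscillating test functions (Tartar, 2009). Unrolling a preconditioned iteration into a network appears in Marwah et al. (2023).

## 3 Learning Variational Equations from One Pair

### 3.1 The Learning Problem

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with $d\ge2$, a set $Z=[0,1]^m$ with $m\ge0$, and $\Lambda>1$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and give $H^{-1}$ the norm dual to $\|\nabla\cdot\|$. An input consists of a measurable $z:\Omega\to Z$ and a load $f\in H^{-1}(\Omega)$. The output $u=G_a(z,f)$ is the unique solution in $H_0^1(\Omega)$ of
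$$-\operatorname{div}a(x,z(x),\nabla u(x))=f .$$
When $m=0$ there is no field $z$.

**Assumption 1 (Uniform ellipticity).** The law $a:\Omega\times Z\times\mathbb R^d\to\mathbb R^d$ is measurable in $x$, satisfies $a(x,z,0)=0$, and obeys
$$(a(x,z,p)-a(x,z,p'))\cdot(p-p')\ge|p-p'|^2,$$
$$|a(x,z,p)-a(x,z,p')|\le\Lambda|p-p'|,\qquad |a(x,z,p)-a(x,z',p)|\le\Lambda|p|\,|z-z'|.$$
We denote this class of laws by $\mathcal M$.

**Assumption 2 (Variational structure).** Each map $p\mapsto a(x,z,p)$ is a gradient.

The next assumption is used only in Theorem 2.

**Assumption 3 (Fractional regularity).** For known $\beta,H>0$ and all $y\in\mathbb R^d$,
$$\int_{\Omega\cap(\Omega-y)}\ \sup_{z,\,p\ne0}\frac{|a(x+y,z,p)-a(x,z,p)|^2}{|p|^2}\,dx\le H|y|^\beta .$$
It allows discontinuous media, such as finitely many phases with interfaces of finite perimeter.

**Queries and error.** The law is fixed before the learner draws its randomness. A query is an input, and the reply is its output. The error of a predictor $\hat G$ is
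$$\operatorname{err}(\hat G,a)=\sup_{z}\ \sup_{\|f\|\le1}\|\nabla(\hat G(z,f)-G_a(z,f))\| .$$
Constants $c,C>0$, including those in exponents, depend only on $\Omega,d,m,\Lambda$, and on $\beta,H$ when Assumption 3 is in force.

### 3.2 Guess-and-Check Probes

We would like to impose a chosen local shape on $u$, but the load that does so depends on the unknown law. For a piecewise affine shape in a homogeneous medium, this load has boundedly many parameters. We therefore try all parameter values on a grid, at different locations, within one query. The reply shows which guesses worked.

**Questions.** A *question* is a tuple $(z,p,z',p',e)$ with $|e|=1$ and $p-p'\in\mathbb Re$. Its *answer* for a map $b:Z\times\mathbb R^d\to\mathbb R^d$ with $b(0,0)=0$ is
$$e\cdot(b(z,p)-b(z',p')).$$
Adding $Wp$ to $b$, with $W$ skew-symmetric, changes no answer. Let $W_b$ be the skew part of the matrix with columns $b(0,e_1),\dots,b(0,e_d)$, and put
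$$b^\flat(z,p)=b(z,p)-W_bp .$$
For a law $a$, we apply this definition at each $x$.

The answers determine $b^\flat$. Define
$$I(p,p')=(p-p')\cdot(b(0,p)-b(0,p')),\qquad \Gamma(p,p')=I(p,0)+I(p',0)-I(p,p').$$
Then $I(p,p')$ is $|p-p'|$ times an answer, and $\Gamma(p,p')=p\cdot b^\flat(0,p')+p'\cdot b^\flat(0,p)$. The matrix with columns $b^\flat(0,e_j)$ is symmetric, so
$$e_j\cdot b^\flat(z,p)=\Gamma(p,e_j)-\tfrac12\sum_ip_i\,\Gamma(e_i,e_j)+e_j\cdot(b(z,p)-b(0,p)).\tag{1}$$

Fix $R\ge2$ and set $\eta=c_0R^{-9}$, where $c_0$ is a small constant. Take a grid of mesh $c_0R^{-2}$ in $Z\times\{|p|\le R\}$. We use the at most $R^C$ questions needed to evaluate (1) on this grid.

**Probes.** Given a question, choose an orthonormal frame whose first vector is $e$. In this frame let $K=[-2c_d,2c_d]^d$, where $c_d=1/(4\sqrt d)$. Divide $K$ into $4^d$ equal cubes and give them the standard (Kuhn) triangulation. Let $\zeta:K\to Z$ equal $z$ where $e\cdot\xi>0$ and $z'$ elsewhere.

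For $p_0\in\eta\mathbb Z^d$ with $|p_0|\le2R$, let $v$ be the continuous function that is affine on each simplex, vanishes outside $K$, and on $[-c_d,c_d]^d$ equals
$$v(\xi)=\begin{cases}(p-p_0)\cdot\xi,&e\cdot\xi\ge0,\\ (p'-p_0)\cdot\xi,&e\cdot\xi\le0.\end{cases}$$
The two formulas agree on $e^\perp$. Fix $C_0=C_0(d)$ such that $|\nabla v|+2R\le C_0R$.

A *probe* consists of a question, such a $p_0$, and a vector $\sigma_T\in\eta\mathbb Z^d$ with $|\sigma_T|\le3\Lambda C_0R$ for each simplex $T$. There are at most $R^C$ probes. Each has three associated objects.

- Its *target* is $\bar v(\xi)=p_0\cdot\xi+v(\xi)$.
- Its *field* $F$ is the mollification of $\sigma=\sum_T\sigma_T\mathbf 1_T$ at radius $(\eta/R)^2$. It is supported in the unit ball $B_1$, and $\|F-\sigma\|_{L^2}\le C\eta$.
- Its *claim* is $e\cdot(\sigma_{T_+}-\sigma_{T_-})$. Here $T_\pm\subset[-c_d,c_d]^d$ are fixed simplices sharing a facet in $e^\perp$, with $T_+$ on the positive side.

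> **Algorithm 1: Probe array**
>
> **Arguments:** $R$, cell size $\ell\le1/2$, probe size $h$, and a background input $(z^0,f^0)$, which is zero by default.
>
> 1. Call the cubes of the grid $\ell\mathbb Z^d$ that lie in $\Omega$ *cells*. Split each cell into equal subcubes of side $\rho\ge\ell R^{-C}$, enough to give every probe its own subcube.
> 2. For each cell and probe, draw a center $x_0$ independently and uniformly from the cube of side $\rho/2$ concentric with its subcube.
> 3. Set $z(x)=\zeta((x-x_0)/h)$ on each $x_0+hK$, and $z=z^0$ elsewhere. Let $F^{\rm all}$ be the sum of the fields $F((x-x_0)/h)$.
> 4. Query $(z,\ f^0-\operatorname{div}F^{\rm all})$ and observe an approximation $\tilde u$ of the reply $u$.
> 5. *Accept* a probe if $\xi\mapsto\tilde u(x_0+h\xi)/h-\bar v(\xi)$ is within $C_1\eta$ of a constant in $L^2(B_2)$.
> 6. In each cell, answer each question by the claim of any accepted probe for it, or by zero if there is none. Evaluate (1) on the grid.
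> 7. Return the table $\hat a(x,z,p)$, extended by nearest grid point in $(z,p)$ and by zero outside the cells.

The constant $C_1$ is chosen in Lemma 3.

### 3.3 Guarantees for One Query

**Theorem 1.** *There is a randomized learner that makes one query and, for every $a\in\mathcal M$, almost surely recovers $a^\flat$ for almost every $x$. Under Assumption 2 it recovers $a$, and hence $G_a$, exactly. If $d\ge3$, the query load satisfies $\|f\|\le1$.*

Theorem 1 reads the reply at all scales. The next theorem uses finite resolution and precision.

**Theorem 2.** *Under Assumptions 1–3, for each $\epsilon\in(0,1/2)$ there is a randomized learner with the following properties.*

1. *It makes one query, with a smooth load satisfying $\|f\|_{H^{-1}}\le1$, and also $\|f\|\le1$ if $d\ge3$.*
2. *It observes only the averages of the reply on a grid of mesh $\epsilon^C$, each with an adversarial error of at most $\epsilon^C$.*
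3. *Given the list of cells, it uses $\epsilon^{-O(1)}$ arithmetic operations.*
4. *With probability at least $1-\epsilon$, it returns $\hat G$ with $\operatorname{err}(\hat G,a)\le\epsilon$.*

*The predictor has $O(\log(1/\epsilon))$ layers, each consisting of a pointwise nonlinearity and a Poisson solve.*

The proofs are in Appendices B and C. They rest on two facts about a probe placed where the medium is nearly constant: an accepted claim is accurate, and a correct guess is accepted. The second fact takes the place of superposition. Most probes in the array carry wrong guesses, and a decay estimate shows that their combined effect on a correct probe is negligible.

## 4 General Monotone Laws and Deterministic Learners

**Main idea.** Without Assumption 2, the probes leave a term $W(x)p$ undetermined, with $W$ skew. This term affects the equation only through $\operatorname{div}W$. We measure it by adjusting the load adaptively until the solution is nearly affine away from the boundary.

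**Theorem 3.** *For each $\epsilon\in(0,1/2)$ there is a randomized learner that makes at most $C\log(1/\epsilon)$ adaptive queries and, for every $a\in\mathcal M$, almost surely achieves $\operatorname{err}(\hat G,a)\le\epsilon$.*

Against a deterministic learner, the law can hide a perturbation at the pairs $(x,p)$ that no reply visits. The resulting lower bound is nearly tight.

**Theorem 4.** *Let $m=0$ and let $\epsilon$ be sufficiently small.*

*(i) Any deterministic adaptive learner with error at most $\epsilon$ on all laws satisfying Assumptions 1 and 2 makes at least $c\,\epsilon^{-d}$ queries in the worst case. This holds even if errors are measured in $L^2$.*

*(ii) Some deterministic adaptive learner has error at most $\epsilon$ on all of $\mathcal M$ and makes at most $C\epsilon^{-d}\log^2(1/\epsilon)$ queries.*

The proofs are in Appendices D and E. Both theorems use exact replies and make no claim about running time.

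## 5 Discussion

For variational elliptic equations in measurable media, the randomized query complexity is one, and the deterministic complexity of learning $f\mapsto u$ is $\tilde\Theta(\epsilon^{-d})$. The single query moves the cost of learning into spatial resolution. Theorem 2 shows that this cost is polynomial under weak regularity, but our exponents are large and depend on the dimension and on $\Lambda$. The optimal tradeoff between resolution and number of pairs remains open. We also do not know whether a constant number of queries suffices without Assumption 2.

## Appendix A: Stability and Prediction

**Notation.** We write $|b|_r=\sup_{z,\,|p|\le r}|b(z,p)|$, $\ a(x)=a(x,\cdot,\cdot)$, and $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>t\}$. Since $\Omega$ is Lipschitz, $|\Omega\setminus\Omega_t|\le Ct$.

We use Meyers' estimate (Meyers, 1963; Gröger, 1989, for Lipschitz domains). For all $q>2$ close enough to $2$, depending on $\Omega$ and $\Lambda$, the following holds. If $A$ is a measurable matrix field with $\xi\cdot A\xi\ge|\xi|^2$ and $|A|\le3\Lambda$, then the solution $u\in H_0^1$ of $-\operatorname{div}(A\nabla u)=f$ satisfies $\|u\|_{W_0^{1,q}}\le C\|f\|_{W^{-1,q}}$. Fix such a $q$ with $L^2\subset W^{-1,q}$, and put $\alpha=1/2-1/q$.

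**Lemma 1.** *Let $a\in\mathcal M$ and $u=G_a(z,f)$.*

*(i) For every $w\in H_0^1$, we have $\|\nabla(u-w)\|\le\|f+\operatorname{div}a(\cdot,z,\nabla w)\|_{H^{-1}}$.*

*(ii) Suppose $\|f\|\le1$, or $f=-\operatorname{div}F$ with $\|F\|_{L^q}\le1$. Then $\|u\|_{W_0^{1,q}}\le C$. Hence $\|\mathbf 1_E\nabla u\|\le C|E|^\alpha$ for measurable $E$, and $\|\mathbf 1_{\{|\nabla u|>r\}}\nabla u\|\le Cr^{-\alpha}$ for $r\ge1$.*

*Proof.* For (i), test with $u-w$ and use monotonicity. For (ii), put $p=\nabla u(x)$ and $j=a(x,z(x),p)$, and define
$$A=|p|^{-2}\big((j\cdot p)\,\mathrm{Id}+jp^\top-pj^\top\big),$$
with $A=\mathrm{Id}$ if $p=0$. Then $Ap=j$, and Meyers' estimate applies. The remaining bounds follow from Hölder's and Markov's inequalities. ∎

In particular, let $u^0=G_a(z^0,f^0)$ and $u=G_a(z,f^0-\operatorname{div}F)$, where $z=z^0$ outside a set $S$. Then
$$\|\nabla(u-u^0)\|\le\|F\|+C\|\mathbf 1_S\nabla u^0\|.\tag{2}$$

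**Lemma 2.** *Let $r\ge2$, and let $\tilde a$ be a table with $\int_\Omega|\tilde a(x)-a(x)|_r^2\,dx\le\Delta^2$, where $a\in\mathcal M$. Then $\tilde a$ defines a predictor with $O(\log r)$ layers and error at most $C(\Delta+r^{-\alpha})$.*

*Proof.* Put $\tau=\Lambda^{-2}$. The map $p\mapsto p-\tau a(x,z,p)$ is Lipschitz with constant $\kappa=\sqrt{1-\tau}$. Let $\Pi$ be the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto $\nabla H_0^1$, and let $\pi$ be the projection of $\mathbb R^d$ onto the closed ball of radius $r$. Starting from $u_0=0$, set
$$\nabla u_{k+1}=\Pi\big[\pi\nabla u_k-\tau\tilde a(\cdot,z,\pi\nabla u_k)\big]+\tau\nabla(-\Delta_\Omega)^{-1}f,$$
where $\Delta_\Omega$ is the Dirichlet Laplacian. The true solution $u$ is a fixed point of this recursion when $\tilde a$ is replaced by $a$ and $\pi$ by the identity. Therefore
$$\|\nabla(u_{k+1}-u)\|\le\kappa\|\nabla(u_k-u)\|+\|\nabla u-\pi\nabla u\|+\Delta .$$
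Apply Lemma 1(ii) and iterate. ∎

## Appendix B: Analysis of One Array

Assume that $f^0=-\operatorname{div}F^0$ with $\|F^0\|_{L^q}\le1$, and that $h\le\rho/16$. Put $u^0=G_a(z^0,f^0)$ and
$$\Phi(x)=(a(x),z^0(x),\nabla u^0(x)),$$
measured in the seminorm $|(b,z,p)|^2=|b|_{C_0R}^2+|z|^2+|p|^2$. Let $\Phi_Q=(b,\bar z,\bar p)$ be the average of $\Phi$ over a cell $Q$. By convexity, $b$ satisfies the inequalities in Assumption 1. Define
$$\operatorname{osc}_\ell(\Phi)^2=\sum_Q\int_Q|\Phi-\Phi_Q|^2 .$$
Call $Q$ *good* if $|\bar p|\le R$ and every probe in $Q$ satisfies
$$\int_{B_2}|\Phi(x_0+h\xi)-\Phi_Q|^2\,d\xi\le(\eta/R)^2.\tag{3}$$

For a fixed probe we work in the variable $\xi=(x-x_0)/h$ and suppress the spatial argument of $a$. Write $U(\xi)=u(x)/h$ and $U^0(\xi)=u^0(x)/h$. The ball $B_{\rho/4h}$ meets no other probe, so in this ball
$$\operatorname{div}a(z,\nabla U)=\operatorname{div}\big[a(z^0,\nabla U^0)+F\big].\tag{4}$$
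We will combine (3) with the following consequence of Assumption 1, valid for $|p_2|\le C_0R$:
$$|a(x,z_1,p_1)-b(z_2,p_2)|\le\Lambda|p_1-p_2|+CR|z_1-z_2|+|a(x)-b|_{C_0R}.\tag{5}$$
Finally, put $\delta=\eta h^{1+d/2}$. If $\|\tilde u-u\|\le\delta$, the rescaled observation is within $\eta$ of $U$ in $L^2(B_2)$.

**Lemma 3 (Correct guesses are accepted).** *There are constants $C_1,C_2$, with $C_1$ independent of $c_0$, such that the following holds for $h\le(\ell/R)^{C_2}$. With probability at least $1-\ell$, for every $\tilde u$ with $\|\tilde u-u\|\le\delta$, every question in every good cell has an accepted probe.*

*Proof.* Let $S$ be the union of the balls $B(x_0,h)$. Each point belongs to $S$ with probability at most $C(h/\rho)^d$, and $\|F^{\rm all}\|^2\le CR^2(h/\rho)^d$. By (2) and Markov's inequality, with probability at least $1-\ell$,
$$\|\nabla(u-u^0)\|^2\le CR^2\ell^{-1}(h/\rho)^d.\tag{6}$$

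Assume (6), and fix a good cell and a question. Choose $p_0$ nearest to $\bar p$, and choose each $\sigma_T$ nearest to
$$b(\zeta|_T,\ \bar p+\nabla v|_T)-b(\bar z,\bar p).$$
Put $w=U-U^0-v$ and $A=a(z,\nabla U)-a(z,\nabla U^0+\nabla v)$. Then
$$A\cdot\nabla w\ge|\nabla w|^2,\qquad|A|\le\Lambda|\nabla w|.\tag{7}$$
By (4), $\operatorname{div}A=\operatorname{div}g$, where
$$g=F+a(z^0,\nabla U^0)-a(z,\nabla U^0+\nabla v).$$
This field vanishes outside $B_1$, and $\|g\|_{L^2}\le C\eta$ by (3) and (5).

Let $X(s)=\int_{B_s}|\nabla w|^2$. For $2\le s\le\rho/8h$, take a cutoff $\chi$ that equals one on $B_s$, is supported in $B_{2s}$, and has $|\nabla\chi|\le C/s$. Let $\bar w$ be the mean of $w$ on $B_{2s}\setminus B_s$. Test the equation with $\chi^2(w-\bar w)$. By (7) and the Poincaré inequality on the annulus, which is connected because $d\ge2$,
$$X(s)\le C\big(X(2s)-X(s)\big)+C\eta^2 .$$
Thus $X(s)\le\theta X(2s)+C\eta^2$ for a constant $\theta<1$. Iterating and using (6), we obtain for some constant $\gamma>0$
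$$X(2)\le C(h/\rho)^\gamma X(\rho/4h)+C\eta^2\le C(h/\rho)^\gamma R^2\ell^{-1}\rho^{-d}+C\eta^2 .$$
For $C_2$ large, the first term is at most $\eta^2$.

Now $\nabla(U-\bar v)=\nabla w+\nabla U^0-p_0$ has norm at most $C\eta$ in $L^2(B_2)$. By the Poincaré inequality, the distance tested in Step 5 is at most $C_1\eta/2$ for a suitable $C_1$. ∎

**Lemma 4 (Accepted claims are accurate).** *In a good cell, suppose $U-\bar v$ is within $(2C_1+1)\eta$ of a constant in $L^2(B_2)$. Then the claim of the probe is within $CR\eta^{1/3}$ of the answer for $b$.*

*Proof.* Subtract the constant from $U-\bar v$ to obtain $w$ with $\|w\|_{L^2(B_2)}\le C\eta$. The field $A=a(z,\nabla U)-a(z,\nabla\bar v)$ satisfies (7). Define
$$g=\mathbf 1_K\big[\sigma-b(\zeta,\nabla\bar v)+b(\bar z,p_0)\big].$$
It is constant on each simplex and bounded by $CR$. By (3) and (5), on $B_2$ we have
$$F+a(z^0,\nabla U^0)-a(z,\nabla\bar v)=g+\big[b(\bar z,\bar p)-b(\bar z,p_0)\big]+g',\qquad\|g'\|_{L^2(B_2)}\le C\eta .$$
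The bracketed term is constant, so (4) gives $\operatorname{div}A=\operatorname{div}(g+g')$ in $B_2$.

Let $\chi$ be a cutoff equal to one on $B_1$ and supported in $B_2$. Put $Y=\eta+\|\chi\nabla w\|_{L^2}$. On each simplex, the divergence theorem and the trace inequality give
$$\Big|\int_T\nabla w\Big|\le C\|w\|_{L^2(T)}^{1/2}\|w\|_{H^1(T)}^{1/2}\le C\sqrt{\eta Y}.$$
Testing the equation with $\chi^2w$ therefore yields $Y^2\le C\eta Y+CR\sqrt{\eta Y}$. Hence $Y\le CR\eta^{1/3}$.

Next, test with a fixed smooth $\varphi$ that is supported in the interior of $T_+\cup T_-$ and has integral one over the common facet. This gives
$$\big|e\cdot(g|_{T_+}-g|_{T_-})\big|=\Big|\int g\cdot\nabla\varphi\Big|\le CY .$$
Since $\nabla\bar v$ equals $p$ on $T_+$ and $p'$ on $T_-$, the left side is the error of the claim. ∎

**Lemma 5.** *Let $h\le(\ell/R)^{C_2}$. With probability at least $1-C\ell$, simultaneously for all $\tilde u$ with $\|\tilde u-u\|\le\delta$,*
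$$\big|\{x:|\hat a(x)-a^\flat(x)|_R>1/R\}\big|\le R^{-2}\|\nabla u^0\|^2+C\sqrt\ell+R^C\operatorname{osc}_\ell(\Phi)^2 .$$

*Proof.* Work on the event of Lemma 3. In a good cell, Lemma 4 bounds the error of every answer by $CR\eta^{1/3}$. Formula (1) multiplies errors by at most $CR$, and rounding to the grid adds at most $Cc_0/R$. For $c_0$ small, it follows that $|\hat a(x)-b^\flat|_R\le1/(2R)$.

Also $|a^\flat(x)-b^\flat|_R\le CR|\Phi(x)-\Phi_Q|$. This exceeds $1/(2R)$ on a set of total measure at most $CR^4\operatorname{osc}_\ell(\Phi)^2$.

It remains to bound the measure outside good cells. The cells miss a set of measure at most $C\ell$. By Jensen's inequality, the cells with $|\bar p|>R$ have total measure at most $R^{-2}\|\nabla u^0\|^2$.

For a probe with subcube $Q'$, the expectation of the left side of (3) is at most $C\rho^{-d}\int_{Q'}|\Phi-\Phi_Q|^2$. By Markov's inequality and a union bound, the cells in which (3) fails have expected total measure at most
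$$C(R/\eta)^2(\ell/\rho)^d\operatorname{osc}_\ell(\Phi)^2\le R^C\operatorname{osc}_\ell(\Phi)^2 .$$
These failures are independent across cells, so their total measure has variance at most $C\ell^d\le C\ell^2$. By Chebyshev's inequality, it exceeds its mean by $\sqrt\ell$ with probability at most $C\ell$. ∎

## Appendix C: Proofs for One Query

Under Assumption 2, $a^\flat$ determines $a$. Indeed, the field $p_je_i-p_ie_j$ is divergence-free and tangent to the unit sphere, so it is orthogonal to gradients on the unit ball. Substituting $a=a^\flat+W_ap$ gives
$$2(W_a)_{ij}(x)\int_{|p|\le1}p_1^2\,dp=-\int_{|p|\le1}\big(a_i^\flat(x,0,p)\,p_j-a_j^\flat(x,0,p)\,p_i\big)\,dp.\tag{8}$$

**Proof of Theorem 1.** Let $\ell_k=2^{-k}$, and let $(R_k)_{k\ge1}$ be a sequence of integers at least $2$ that takes each such value infinitely often. Starting from the zero input, construct $(z_k,f_k)$ by Steps 1–3 of Algorithm 1. Use parameters $(R_k,\ell_k,h_k)$, background $(z_{k-1},f_{k-1})$, and fresh randomness. No query is needed for this construction.

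Let $F_k$ be the added field, $S_k$ the union of its probe balls, $\delta_k$ its noise tolerance, and $u_k=G_a(z_k,f_k)$. For fixed $R_k$ and $\ell_k$,
$$|S_k|=O(h_k^d),\qquad\|F_k\|_{L^q}^q=O(h_k^d),\qquad\|\operatorname{div}F_k\|^2=O(h_k^{d-2}).$$
By (2) and Lemma 1(ii), we can choose deterministic values $h_k\le(\ell_k/R_k)^{C_2}$ inductively so that, for every law and all centers,
$$|S_k|\le2^{-k},\qquad\|F_k\|_{L^q}\le2^{-k},\qquad\|u_k-u_{k-1}\|\le2^{-k}\min_{1\le i<k}\delta_i\quad(k\ge2).$$
If $d\ge3$, we also require $\|\operatorname{div}F_k\|\le2^{-k}$.

Then $z_k\to z$ in $L^2$ and $f_k\to f$ in $H^{-1}$. The learner queries $(z,f)$. By (2), the reply $u$ is the limit of $u_k$ in $H_0^1$, so $\|u-u_k\|\le\delta_k$ for every $k$. The learner computes a table $\hat a_k$ from array $k$, using $\tilde u=u$.

Apply Lemma 5 conditionally on the earlier arrays. By the Borel–Cantelli lemma, almost surely its conclusion holds for all large $k$. Fix $j$ and consider the indices with $R_k=j$. The function $\Phi_k=(a,z_{k-1},\nabla u_{k-1})$ converges in $L^2$ to $\Phi_\infty=(a,z,\nabla u)$. Cell averages of an $L^2$ function with values in a separable Banach space converge to that function. Therefore
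$$\operatorname{osc}_{\ell_k}(\Phi_k)\le\operatorname{osc}_{\ell_k}(\Phi_\infty)+2\|\Phi_k-\Phi_\infty\|\longrightarrow0 .$$
Hence, almost surely, for every $j\ge2$,
$$\limsup_{k\to\infty,\ R_k=j}\big|\{x:|\hat a_k(x)-a^\flat(x)|_j>1/j\}\big|\le Cj^{-2}.\tag{9}$$

The learner selects any $a'\in\mathcal M$ that satisfies (9) for all $j$. The set where $|a'^\flat(x)-a^\flat(x)|_j>2/j$ then has measure at most $2Cj^{-2}$. Letting $j\to\infty$ gives $a'^\flat=a^\flat$ almost everywhere. Under Assumption 2, formula (8) now recovers $a$. ∎

**Proof of Theorem 2.** Run Algorithm 1 with zero background, so that $u^0=0$. By Jensen's inequality and Assumption 3,
$$\operatorname{osc}_\ell(\Phi)^2\le\sum_Q\ell^{-d}\int_Q\int_Q|a(x)-a(x')|_{C_0R}^2\,dx\,dx'\le CR^2\ell^\beta .$$
Choose $\ell=R^{-C}$ so that the exceptional measure in Lemma 5 is at most $R^{-2}$ and the failure probability is at most $1/R$. Then choose $h=R^{-C'}$ small enough for Lemma 5 and for the stated load bounds.

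The noisy grid averages define a piecewise constant function $\tilde u$. If the mesh and the noise are at most $c\delta$, the Poincaré inequality gives $\|\tilde u-u\|\le\delta$.

Compute $\hat W$ from $\hat a$ by (8), and put $r=\sqrt R$. Let $\tilde a$ be $\hat a+\hat Wp$, with its values projected onto the ball of radius $\Lambda r$. Outside the exceptional set, $|\hat W-W_a|\le C/R$, and so $|\tilde a(x)-a(x)|_r\le C/\sqrt R$. On the exceptional set, this error is at most $2\Lambda r$. Lemma 2 therefore applies with $\Delta=C/\sqrt R$ and gives error at most $CR^{-\alpha/2}$. Take $R=\epsilon^{-C}$.

The numbers of observations, probes and table entries are polynomial in $R$. By the slack in Lemmas 3 and 4, the distances in Step 5 need only be computed to accuracy $C_1\eta/2$. The integrals in (8) need only accuracy $1/R$. Quadrature achieves both in polynomial time. ∎

## Appendix D: General Monotone Laws

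In this appendix all further queries have $z=0$. Write $L_aw=-\operatorname{div}a(\cdot,0,\nabla w)$. Let $\chi_t\in C_c^\infty(\Omega;[0,1])$ equal one on $\Omega_t$, with $|\nabla\chi_t|\le C/t$. From here on, $\eta$ denotes a free precision parameter.

**Lemma 6.** *For any $w\in H_0^1$, a deterministic learner can find $L_aw$ to accuracy $\eta$ in $H^{-1}$ with $C\log(2+\|\nabla w\|/\eta)$ queries.*

*Proof.* The map $G=L_a^{-1}$ is $1$-Lipschitz from $H^{-1}$ to $H_0^1$, and
$$\langle f-f',Gf-Gf'\rangle\ge\Lambda^{-2}\|f-f'\|_{H^{-1}}^2.$$
Hence $f\mapsto f+\Lambda^{-2}(-\Delta_\Omega)(w-Gf)$ is a contraction with factor $\sqrt{1-\Lambda^{-4}}$. Its fixed point is $L_aw$, whose norm is at most $\Lambda\|\nabla w\|$. Iterate from zero, at one query per step. ∎

**Lemma 7.** *Let $t\in(0,1)$, and let $W$ be a skew matrix field with $|W|\le C$ and $\|\operatorname{div}(We_i)\|_{H^{-1}(\Omega_t)}\le\eta$ for all $i$. If $\|u\|_{W_0^{1,q}}\le C$, then*
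$$\|\operatorname{div}(W\nabla u)\|_{H^{-1}}\le C(t^{\alpha/4}+\eta t^{-3}).$$

*Proof.* We use Lipschitz truncation (Acerbi and Fusco, 1988; Diening et al., 2008): for each $\lambda>0$ there is a $C\lambda$-Lipschitz function that vanishes on $\partial\Omega$ and equals $u$ outside a set of measure $C\lambda^{-q}\|\nabla u\|_{L^q}^q$. Take $\lambda=t^{-1/4}$. Multiply this function by a cutoff that is supported in $\Omega_{4t}$, equals one on $\Omega_{8t}$, and has gradient at most $C/t$. The product $u'$ satisfies
$$\|u'\|_{W^{1,\infty}}\le C\lambda,\qquad\|\nabla(u-u')\|\le C(\lambda^{1-q/2}+\lambda\sqrt t)\le Ct^{\alpha/4}.$$

Let $\varphi\in C_c^\infty(\Omega)$ with $\|\nabla\varphi\|=1$, and put $X=u'\nabla\varphi$. Both $X$ and $\operatorname{curl}X=\nabla u'\wedge\nabla\varphi$ have $L^2$ norm at most $C\lambda$. The Helmholtz decomposition on $\mathbb R^d$ gives $X=Y+\nabla\psi$ with
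$$\|Y\|_{H^1(\Omega)}+\|\psi\|_{H^1(\Omega)}\le C\lambda,$$
where $\psi$ has mean zero on $\Omega$.

Take $\omega\in C_c^\infty(\Omega_t)$ equal to one on $\Omega_{4t}$, with $\|\omega\|_{C^2}\le Ct^{-2}$. Then $X=\omega X=Y'+\nabla(\omega\psi)$, where $Y'=\omega Y-\psi\nabla\omega$. This field lies in $H_0^1(\Omega_t)$ and satisfies $\|\nabla Y'\|\le C\lambda t^{-2}$. Skew matrices are orthogonal to Hessians, so
$$\int W\nabla u'\cdot\nabla\varphi=\sum_{i,j}\int W_{ij}\partial_jX_i=\sum_{i,j}\int W_{ij}\partial_jY_i'=-\sum_i\int We_i\cdot\nabla Y_i' .$$
The last expression has absolute value at most $C\eta\lambda t^{-2}$. ∎

**Proof of Theorem 3.** Obtain $a^\flat$ from Theorem 1. Use Lemma 6 to estimate $L_a(\chi_tx_i)$ to accuracy $\eta$ for $i=1,\dots,d$. Select any $a'\in\mathcal M$ that is consistent with these estimates and has $a'^\flat=a^\flat$. The true law is one such choice.

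Then $a-a'=W(x)p$ with $W$ skew and $|W|\le C$. Since $\nabla(\chi_tx_i)=e_i$ on $\Omega_t$, we have $\|\operatorname{div}(We_i)\|_{H^{-1}(\Omega_t)}\le2\eta$. Lemmas 1 and 7 give
$$\operatorname{err}(G_{a'},a)\le C(t^{\alpha/4}+\eta t^{-3}).$$
Choose $t$, and then $\eta$, as sufficiently large powers of $\epsilon$. The total number of queries is $O(\log(1/\epsilon))$. ∎

## Appendix E: Deterministic Learners

**Proof of Theorem 4(i).** Run the learner on $a(x,p)=\mu p$, where $\mu=(1+\Lambda)/2$. Let $u_1,\dots,u_N$ be the replies. Fix a ball $B\Subset\Omega$, a function $\chi\in C_c^\infty(\Omega)$ equal to one on $B$, and a nonzero $\varphi\in C_c^\infty(B)$ with $|\nabla\varphi|\le1$. There is $c_1>0$ such that $\|\mu\Delta(\chi\,p\cdot x)\|\le1$ whenever $|p|\le c_1$.

For small $\theta$, the set $\{0<|p|\le c_1\}$ contains $n\ge c\theta^{-d}$ disjoint balls of radius $\theta/2$. Suppose $N\le n/2$. At each $x$, at least half of these balls contain none of the gradients $\nabla u_i(x)$. By averaging, some ball, with center $p_*$, is avoided on a set $E\subset B$ satisfying
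$$\int_E(\partial_1\varphi)^2\ge\tfrac12\int_B(\partial_1\varphi)^2 .$$

Let $\Psi\in C_c^\infty(B_{1/2})$ satisfy $\Psi(y)=y_1$ on $B_{1/4}$, and define
$$a'(x,p)=\mu p+\kappa\theta\,\mathbf 1_E(x)\,\partial_1\varphi(x)\,(\nabla\Psi)\big((p-p_*)/\theta\big).$$
For a small constant $\kappa$, this law satisfies Assumptions 1 and 2. It agrees with $a$ at every $(x,\nabla u_i(x))$. The learner therefore receives the same replies and returns the same predictor under both laws.

Take $u=\chi\,p_*\cdot x$ and $f=-\mu\Delta u$, so that $u=G_af$. Put $u'=G_{a'}f$. Lemma 1(i) gives $\|\nabla(u'-u)\|\le C\kappa\theta$. Thus $|\nabla u'-p_*|<\theta/4$ on $B$, except on a set of measure at most $C\kappa^2$. Testing both equations with $\varphi$ yields
$$\mu\Big|\int(u'-u)\Delta\varphi\Big|\ge\kappa\theta\Big(\int_E(\partial_1\varphi)^2-C\kappa^2\Big).$$
For $\kappa$ small, $\|u'-u\|\ge c\theta$, and hence also $\|\nabla(u'-u)\|\ge c\theta$. With $\theta=C\epsilon$, no predictor is $\epsilon$-accurate for both laws. So $N>n/2\ge c\epsilon^{-d}$. ∎

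**Proof of Theorem 4(ii).** It suffices to achieve error $C\epsilon$. Put $R=\epsilon^{-1/\alpha}$ and $t=\epsilon^{4/\alpha}$. Choose a set $\mathcal P\subset\{|p|\le R\}$ that contains $0,e_1,\dots,e_d$ and has a point within $\epsilon(1+|p|)$ of every $p$ with $|p|\le R$. Covering dyadic shells gives $|\mathcal P|\le C\epsilon^{-d}\log(1/\epsilon)$. Set $\eta=\epsilon t^3/(R|\mathcal P|)$.

*The learner.* In the first phase, use Lemma 6 to estimate $L_a(\chi_t\,p\cdot x)$ to accuracy $\eta$ for every $p\in\mathcal P$. Let $\mathcal C\subset\mathcal M$ be the set of laws consistent with these estimates.

The second phase uses an integer $n$, chosen below as a function of $\mathcal C$. Let $S(y)=\operatorname{dist}(y,\mathbb Z)$. For distinct $p\in\mathcal P$ and $p'\in\{0,e_1,\dots,e_d\}$, put
$$s_n(x)=\frac{S\big(n(p-p')\cdot x\big)}{2n},\qquad w_n^\pm=\chi_t\Big(\frac{p+p'}2\cdot x\pm s_n\Big).$$
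Estimate every $L_aw_n^\pm$ to accuracy $\eta$, and return $G_{a'}$ for any consistent $a'\in\mathcal C$. Since $\|\nabla w_n^\pm\|\le CR/t$ for all $n$, the total number of queries is $O(|\mathcal P|\log(1/\epsilon))$.

We claim that, for a sufficiently large constant $C_3$, some $n$ has the following property: any $a,a'\in\mathcal C$ with $\|L_aw_n^\pm-L_{a'}w_n^\pm\|_{H^{-1}}\le2\eta$ for all these targets satisfy $\operatorname{err}(G_{a'},a)\le C_3\epsilon$. The learner uses the least such $n$.

Suppose the claim fails. For every $n$, choose violating laws $a_n,a_n'$ and a witnessing load $f_n$ with $\|f_n\|\le1$. Pass to a subsequence along which $f_n\to f$ in $H^{-1}$, and $a_n(\cdot,p)$ and $a_n'(\cdot,p)$ converge weakly-$*$ for every $p$. This is possible by compact embedding, diagonalization and the Lipschitz bound. We have $\|f\|\le1$. The limits $\bar a,\bar a'$ belong to $\mathcal M$, because its defining constraints are closed and convex.

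We will use a rounding bound. Let $u$ be $G_{\bar a}f$ or $G_{\bar a'}f$. Partition $\{x\in\Omega_t:|\nabla u|\le R\}$ into sets $E_p$ according to the point $p\in\mathcal P$ nearest to $\nabla u(x)$. If $D(x,\cdot)$ is $C$-Lipschitz and $D(x,0)=0$, then Lemma 1(ii) gives
$$\Big\|D(\cdot,\nabla u)-\sum_{p\in\mathcal P}\mathbf 1_{E_p}D(\cdot,p)\Big\|\le C\epsilon.\tag{10}$$

*Step 1: each sequence is close to its weak limit.* Fix $p\in\mathcal P$ and put $g_n=a_n(\cdot,p)-\bar a(\cdot,p)$. These fields are uniformly bounded and converge weakly to zero. The first phase and weak lower semicontinuity give $\|\operatorname{div}g_n\|_{H^{-1}(\Omega_t)}\le2\eta$.

Let $\varphi_n\in H_0^1$ satisfy $\|\nabla\varphi_n\|\le1$. Along a subsequence, $\varphi_n\to\varphi$ weakly in $H_0^1$ and strongly in $L^2$. For any $\psi\in C_c^\infty(\Omega_t;[0,1])$,
$$\int\psi\,g_n\cdot\nabla\varphi_n=\int g_n\cdot\nabla\big(\psi(\varphi_n-\varphi)\big)+o(1)\le4\eta+o(1).$$
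Approximating $\mathbf 1_{E_p}$ by such $\psi$ in $L^2$ shows that $\limsup_n\|\operatorname{div}(\mathbf 1_{E_p}g_n)\|_{H^{-1}}\le4\eta$. By (10) and Lemma 1(i),
$$\limsup_n\|\nabla(G_{a_n}f_n-G_{\bar a}f)\|\le C\epsilon+4\eta|\mathcal P|\le C\epsilon .$$
The same bound holds for the primed laws.

*Step 2: the weak limits are close.* Put $D=\bar a-\bar a'$. On $\Omega_t$, the pair $(\nabla w_n^+,\nabla w_n^-)$ equals $(p,p')$ where $\nabla s_n=(p-p')/2$, and equals $(p',p)$ almost everywhere else. Thus, for fixed $\varphi\in C_c^\infty(\Omega_t)$ and uniformly over $b\in\mathcal M$,
$$\langle L_bw_n^+-L_bw_n^-,\ \varphi s_n\rangle=\tfrac12\int\varphi\,(p-p')\cdot\big(b(x,p)-b(x,p')\big)\,dx+O(1/n).$$
Also $\|\nabla(\varphi s_n)\|\to|p-p'|\,\|\varphi\|/2$. Apply the identity to $a_n$ and $a_n'$, subtract, and let $n\to\infty$. This gives
$$\big\|(p-p')\cdot(D(\cdot,p)-D(\cdot,p'))\big\|_{L^2(\Omega_t)}\le4\eta|p-p'| .$$
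By (1), $\|D^\flat(\cdot,p)\|_{L^2(\Omega_t)}\le CR\eta$ for every $p\in\mathcal P$.

The first phase gives $\|\operatorname{div}D(\cdot,e_i)\|_{H^{-1}(\Omega_t)}\le2\eta$. Hence $\|\operatorname{div}(W_De_i)\|_{H^{-1}(\Omega_t)}\le CR\eta$. Apply (10) to $D^\flat$ and Lemma 7 to $W_D$. Lemma 1(i) then yields
$$\|\nabla(G_{\bar a}f-G_{\bar a'}f)\|\le C\big(\epsilon+|\mathcal P|R\eta+t^{\alpha/4}+R\eta t^{-3}\big)\le C\epsilon .$$

The two steps give $\limsup_n\|\nabla(G_{a_n}f_n-G_{a_n'}f_n)\|\le C\epsilon$, with $C$ independent of $C_3$. Taking $C_3>C$ is a contradiction, which proves the claim and the theorem. ∎
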